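# Passing On Better Understanding: Limits of Finite Axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract.** "A chain is only as strong as its weakest link." Degrees of understanding in Wei's comparative epistemic logic obey a version of this proverb, and so one agent's advantage over another can travel along a chain of ideally understood implications. Wei showed that no finitary calculus is strongly complete for the full language. We show that, with at least two agents, even the valid formulas cannot all be derived by finitely many finitary schemas whose rules preserve truth in models. A chain of $n$ implications requires an axiom or rule with $n$ variables. This remains so after adding any family of stable connectives, such as arbitrary comparisons of agents on one formula, common knowledge, and polynomial equations between degrees. Neither stability nor preservation of truth in models can be dropped from the theorem. One unstable binary connective yields a finite schematic axiomatization. For Wei's example of self-evident tautologies, so does one admissible rule in the original language, with no freshness condition.

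## 1 Introduction

*Why is June warmer than December?* Suppose that Ann understands better than Bob why the noon Sun stands higher in June. She also has ideal understanding of every step in a chain of implications leading from this fact to the warmth of June. Bob knows that June is warmer, and has ideal understanding of the one implication leading back. Then Ann understands better than Bob why June is warmer. She understands the end of the chain at least as well as its beginning, and he understands the end at most as well as the beginning.

This inference is valid in the comparative epistemic logic of understanding, $\mathbf{CELU}$, introduced by Wei [14], whatever the length of the chain. One would expect to prove it a step at a time, recording that Ann understands each intermediate fact at least as well as the first. But $\mathbf{CELU}$ compares two agents on one formula, and has no connective for comparing two formulas. Wei's calculus $\mathsf{SCU}$ can instead traverse the chain once for every finite level of understanding, and then apply an infinitary rule.

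We ask whether this can be avoided. Wei's non-compactness result excludes finitary *strong* completeness, but says nothing about deriving single valid formulas. We prove a lower bound for that weaker task and show that its hypotheses are needed.

### 1.1 Background and Related Work

The framework of [14] extends the logic of knowing why [15] by graded, ideal and comparative understanding. It comes with finitary calculi $\mathsf{SCU}_\kappa$ for the fragments with $\kappa$ levels, and the infinitary calculus $\mathsf{SCU}$ for the full language. Its conclusion proposes the study of further proof systems for the full language. We know of no earlier lower bound on weakly complete systems for it.

The closest precedent is comparative probability. Gärdenfors [7] axiomatized it by an infinite family of schemas, and Burgess [3] replaced that family by a rule with a fresh variable, in the style of Gabbay [5]. There the difficulty comes from additivity. Here the degrees are merely ordered, and the difficulty comes from the restriction on which degrees may be compared.

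Our lower bound uses an impossible configuration all of whose small parts are possible. This method goes back at least to Scott and Suppes [12], and is standard for bounds on the number of variables in modal axiomatizations [9]. Non-finite axiomatizability that survives the addition of operations has been studied in algebraic logic, notably by Andréka [1]. To handle added connectives we adapt a classical argument of stability theory: in the absence of the order property, indiscernible sequences are indiscernible sets [13].

The positive results also have familiar ingredients. Connectives comparing two formulas occur in logics of belief strength [8]. We build models from networks [2], and join local orders along a tree as in description logics with concrete domains [10]. Applying a rule at each node of a tree by changing the root is a technique from temporal logic [6]. Our rule differs from a Gabbay-style rule in being closed under substitution: it builds the fresh formulas it needs from its own conclusion.

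### 1.2 Framework and Contributions

Call a rule *model-sound* if it preserves truth throughout a model, as modus ponens, necessitation and Wei's infinitary rule do. Its *width* counts the variables occurring under connectives other than the Boolean ones and knowledge. A connective is *stable* if, on one-world models, it cannot linearly order arbitrarily many tuples of arguments. Precise definitions follow. Assuming at least two agents, we prove three results.

First, the principle for a chain of $n$ implications has no finite derivation by model-sound rules of width below $n$. This holds in every expansion by stable connectives and for every set $\Lambda$ of self-evident tautologies (Theorem 3.5). The bound $n$ is exact.

Second, in the original language, even an infinite derivation by such rules must mention every finite level from $3$ onwards. With $\kappa$ levels, it must mention all of $3,\dots,\kappa$ (Theorem 3.6).

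Third, two calculi with finitely many finitary schemas are weakly complete. One is model-sound and adds a comparison between different formulas, for arbitrary $\Lambda$ (Theorem 5.4). The other keeps the original language and adds one admissible rule, when $\Lambda$ consists of conjunction eliminations (Theorem 5.5). As in [14], schemas may have agents and levels as parameters.

Section 2 fixes the setting, and Section 3 proves the lower bounds. Section 4 presents the two calculi, Section 5 proves their completeness, and Section 6 concludes.

## 2 Syntax and Semantics

Fix a countably infinite set $P$ of letters and a countable set $I$ of agents containing distinct $a,b$. Fix also a set $\Lambda$ of instances of propositional tautologies. We recall the definitions of [14].

**Definition 2.1.** The language $\mathbf{CELU}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid \mathsf K_i\varphi\mid \mathsf U_i^\tau\varphi\mid(i\succ j)\varphi,$$
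where $\tau\in\mathbb N^+\cup\{\omega\}$ is a *level*. The language $\mathbf{CELU}^\kappa$, for $\kappa\geqslant2$, has only the levels $1,\dots,\kappa$. The *implication* $\varphi\to\psi$ is the formula $\neg(\varphi\wedge\neg\psi)$, and $\widehat{\mathsf K}_i$ abbreviates $\neg\mathsf K_i\neg$.

A *model* is a tuple $(W,\{R_i\},V,E,\mathrm{gr},\{\mathcal E_i\})$ with the following components.

- $(W,\{R_i\},V)$ is a Kripke model in which each $R_i$ is an equivalence relation.
- $E$ contains $c$ and is closed under $\cdot$, $+$ and $!$.
- $\mathrm{gr}:E\to\mathbb N$ has $\mathrm{gr}(c)=1$. If $m=\min\{\mathrm{gr}(t),\mathrm{gr}(s)\}$, then $\mathrm{gr}(t\cdot s)\geqslant m$ and $\mathrm{gr}(t+s)\leqslant\max\{m-1,0\}$. Also $\mathrm{gr}(!t)$ is $0$ if $\mathrm{gr}(t)=0$, and $2$ otherwise.
- The sets $\mathcal E_i(t,\varphi)\subseteq W$ satisfy $\mathcal E_i(c,\lambda)=W$ for $\lambda\in\Lambda$, and
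$$\begin{gathered}\mathcal E_i(t,\varphi\to\psi)\cap\mathcal E_i(s,\varphi)\subseteq\mathcal E_i(t\cdot s,\psi),\\ \mathcal E_i(t,\varphi)\cup\mathcal E_i(s,\varphi)\subseteq\mathcal E_i(t+s,\varphi),\qquad \mathcal E_i(t,\mathsf K_i\varphi)\subseteq\mathcal E_i(!t,\mathsf K_i\varphi).\end{gathered}$$

The Boolean connectives and $\mathsf K_i$ have their usual meaning. For finite $n$, $\mathsf U_i^n\varphi$ holds at $w$ iff $\mathsf K_i\varphi$ holds at $w$ and $R_i(w)\subseteq\mathcal E_i(t,\varphi)$ for some $t$ of grade at least $n$. The *degree* $\deg_i(w,\varphi)$ is the supremum of these levels $n$, and is $0$ if there are none. Finally,

- $\mathsf U_i^\omega\varphi$ holds at $w$ iff $\deg_i(w,\varphi)=\omega$;
- $(i\succ j)\varphi$ holds at $w$ iff $\deg_i(w,\varphi)>\deg_j(w,\varphi)$ and $\mathsf K_j\varphi$ holds at $w$.

We next say which auxiliary connectives a calculus may use. The *profile* of $\varphi$ at $w$ consists of its truth value and the family $(\deg_i(w,\varphi))_{i\in I}$. It is an element of $\Pi:=\{0,1\}\times(\mathbb N\cup\{\omega\})^I$.

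**Definition 2.2.** An *expansion* of $\mathbf{CELU}$ adds any set of connectives of finite arity. Its models are as above, with $\mathcal E_i$ defined on the expanded language. Each $k$-ary connective $O$ must have a *table* $T_O\subseteq\Pi^k$ such that, in every one-world model, $O(\varphi_1,\dots,\varphi_k)$ is true iff the tuple of profiles of its arguments lies in $T_O$. Nothing is required of $O$ in larger models.

A *ladder of height $h$* for $O$ is a division of its argument places into two parts, together with tuples of profiles $\bar u_1,\dots,\bar u_h$ for the first part and $\bar v_1,\dots,\bar v_h$ for the second, such that
$$(\bar u_s,\bar v_t)\in T_O\iff s\leqslant t.$$
The connective is *stable* if the heights of its ladders are bounded.

**Proposition 2.3.** *A connective is stable in either of the following cases.*

1. *Its table depends on the degrees of at most one argument, and otherwise only on truth values.*
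2. *Its table says that finitely many specified degrees of its arguments are finite and satisfy a fixed real polynomial equation $Q=0$.*

*Proof.* In a ladder, the $h$ rows are distinct, and so are the $h$ columns. In case 1, one of the two parts contributes only truth values, so $h\leqslant2^k$ for a $k$-ary connective.

In case 2, the pairs $(\bar u_s,\bar v_s)$ show that all specified degrees in the ladder are finite. The matrix $(Q(\bar u_s,\bar v_t))_{s,t}$ vanishes exactly on and above the diagonal, so its rank is $h-1$. Each monomial of $Q$ contributes a matrix of rank at most one. Thus $h-1$ is at most the number of monomials. ∎

Case 1 covers all connectives of $\mathbf{CELU}$, common and distributed knowledge, and comparisons such as "$i$ understands $\varphi$ twice as well as anyone else". Case 2 covers connectives expressing $\deg_i\varphi=\deg_j\psi$, or $\deg_i\varphi+\deg_j\psi=\deg_k\chi$, or $\deg_i\varphi\cdot\deg_j\psi=\deg_k\chi$, for finite degrees.

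The next lemma lets us work with numbers in place of explanations. A *degree assignment* on a Kripke model as above gives values $d_i(w,\varphi)\in\mathbb N\cup\{\omega\}$ such that:

- **(D0)** $d_i(w,\varphi)=d_i(v,\varphi)$ whenever $wR_iv$;
- **(D1)** $d_i(w,\psi)\geqslant\min\{d_i(w,\varphi\to\psi),d_i(w,\varphi)\}$;
- **(D2)** $d_i(w,\lambda)\geqslant1$ for $\lambda\in\Lambda$;
- **(D3)** $d_i(w,\mathsf K_i\varphi)\neq1$.

**Lemma 2.4.** *In every model of an expansion, $\deg$ is a degree assignment. Conversely, every Kripke model with a degree assignment $d$ extends to a model in which $\deg_i(w,\varphi)$ equals $d_i(w,\varphi)$ if $\mathsf K_i\varphi$ holds at $w$, and equals $0$ otherwise. The same holds for $\mathbf{CELU}^\kappa$, with values in $\{0,\dots,\kappa\}$.*

*Proof.* For $\deg$, condition (D0) is immediate. Conditions (D1), (D2) and (D3) are witnessed by terms $t\cdot s$, $c$ and $!t$, respectively.

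Conversely, let $E$ be freely generated by $c$ and constants $c_n$ of grade $n\geqslant1$. Grade $t\cdot s$ by the minimum of the two grades, $t+s$ by $0$, and $!t$ as prescribed. Put
$$\mathcal E_i(t,\varphi):=\{w\mid \mathrm{gr}(t)\leqslant d_i(w,\varphi)\}.$$
The condition on $+$ is trivial, and those on $\cdot$, $c$ and $!$ follow from (D1), (D2) and (D3). By (D0), some $t$ of grade at least $n$ has $R_i(w)\subseteq\mathcal E_i(t,\varphi)$ iff $d_i(w,\varphi)\geqslant n$. ∎

## 3 Non-Axiomatizability

We work in a fixed expansion, possibly $\mathbf{CELU}$ itself.

**Definition 3.1.** A *rule* $\Delta/\chi$ consists of a set $\Delta$ of formulas and a formula $\chi$. It is *finitary* if $\Delta$ is finite, and an *axiom* if $\Delta$ is empty. Its *instances* are the pairs $\sigma\Delta/\sigma\chi$, for substitutions $\sigma$.

- The rule is *model-sound* if, for every instance, each model in which the premises hold at all worlds also satisfies the conclusion at all worlds.
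- It is *admissible* if every instance with valid premises has a valid conclusion.
- An *explanandum* of the rule is a formula occurring in it as an argument of a connective other than $\neg$, $\wedge$ and the $\mathsf K_i$. The *width* of the rule is the number of distinct letters in its explananda.

A *calculus* is a set of rules. A *derivation* is a well-founded tree of formulas. Each node either follows from its children by an instance of a rule, or is a leaf $\mathsf U_i^1\lambda$ with $\lambda\in\Lambda$.

Thus Wei's rule $(\mathtt{NE})$, which supplies the formulas $\mathsf U_i^1\lambda$, is always available and does not count towards width. A schema with agents and levels as parameters is a set of rules of equal width, so a calculus given by finitely many finitary schemas has bounded width. Propositional and epistemic reasoning has width $0$. All axioms and rules of $\mathsf{SCU}$ and $\mathsf{SCU}_\kappa$ other than $(\mathtt{NE})$ are model-sound and have width at most $2$.

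Fix $n\geqslant2$ and distinct letters $p_1,\dots,p_n$. The *links* are $\eta_r:=p_r\to p_{r+1}$ for $r<n$, and $\eta_n:=p_n\to p_1$. The *transfer principle* of the introduction is
$$\mathtt{TR}_n:=\Bigl(\bigwedge_{r<n}\mathsf U_a^\omega\eta_r\wedge\mathsf U_b^\omega\eta_n\wedge\mathsf K_bp_n\wedge(a\succ b)p_1\Bigr)\to(a\succ b)p_n.$$
Let $\mathtt{TR}_n^\kappa$ be the same formula with $\kappa$ in place of $\omega$.

**Proposition 3.2.** *All substitution instances of $\mathtt{TR}_n$ are valid. The same holds for $\mathtt{TR}_n^\kappa$ in $\mathbf{CELU}^\kappa$.*

*Proof.* The antecedent gives each link the greatest possible degree for the indicated agent. By (D1),
$$\deg_a p_n\geqslant\dots\geqslant\deg_a p_1>\deg_b p_1\geqslant\deg_b p_n.$$
The argument does not use that the $p_r$ are letters. ∎

We construct valuations that falsify $\mathtt{TR}_n$. For a tuple $\bar m=(m_1,\dots,m_n)$ of integers at least $2$, define $d^{\bar m}$ as follows:

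- $d_i^{\bar m}(p_r)=m_r$ for every agent $i$, except that $d_a^{\bar m}(p_1)=m_1+1$;
- $d_a^{\bar m}(\eta_r)=\omega$ for $r<n$, and $d_b^{\bar m}(\eta_n)=\omega$;
- $d_i^{\bar m}(\varphi)=2$ in all other cases.

Define truth values $v_{\bar m}(\varphi)$ and profiles $\pi_{\bar m}(\varphi)$ by recursion. Every letter is true. A true formula $\varphi$ has profile $(1,(d_i^{\bar m}(\varphi))_i)$, and a false formula has the all-zero profile. The truth value of a compound formula is read from the table of its main connective. In particular, $v_{\bar m}$ respects the Boolean connectives, and $v_{\bar m}(\mathsf K_i\varphi)=v_{\bar m}(\varphi)$. By inspection,
$$v_{\bar m}(\mathtt{TR}_n)=0,\qquad v_{\bar m}(\mathsf U_i^1\lambda)=1\quad(\lambda\in\Lambda).\tag{1}$$

All values of $d^{\bar m}$ are at least $2$, so (D1) can fail only at a link. At $\eta_1,\dots,\eta_n$ it requires, respectively,
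$$m_1<m_2,\qquad m_r\leqslant m_{r+1}\ \ (1<r<n),\qquad m_n\leqslant m_1.$$
These $n$ inequalities are jointly inconsistent. Call $\bar m$ an *$r$-cut* if it satisfies all of them except the one for $\eta_r$.

**Lemma 3.3.** *Let $\mathcal O$ be a set of connectives. Suppose there are tuples $\bar m^1,\dots,\bar m^n$ such that $\bar m^r$ is an $r$-cut, and the valuations $v_{\bar m^r}$ agree on all formulas built with connectives in $\mathcal O$. Then no derivation of $\mathtt{TR}_n$ by model-sound rules of width below $n$ uses only connectives in $\mathcal O$.*

*Proof.* Take a derivation using only such rules and connectives, and let $v$ be the common valuation on its formulas. We show by induction on the tree that every node has value $1$. By (1), this proves the lemma, and the leaves $\mathsf U_i^1\lambda$ need no further attention.

Consider a step $\sigma\Delta/\sigma\chi$ whose premises have value $1$. If $\gamma$ is an explanandum of $\Delta/\chi$ with leftmost letter $q$, then $\sigma\gamma$ and $\sigma q$ have the same leftmost letter. There are fewer than $n$ such letters $q$, while the links have $n$ different leftmost letters. Hence there is $r$ such that
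$$\sigma\gamma\neq\eta_r\quad\text{for every explanandum }\gamma\text{ of the rule}.\tag{2}$$

Obtain $d'$ from $d^{\bar m^r}$ by lowering the value at $\eta_r$ to $2$. Since $\bar m^r$ is an $r$-cut, $d'$ satisfies (D1). Substitution commutes with implication, so $e_i(\gamma):=d_i'(\sigma\gamma)$ also satisfies (D1). All its values are at least $2$, which gives (D2) and (D3), whatever $\Lambda$ is. Apply Lemma 2.4 to $e$ on a single world, where a letter $q$ is true iff $v_{\bar m^r}(\sigma q)=1$. Call the resulting model $\mathcal M$.

For every subformula $\gamma$ of the rule,
$$\mathcal M\vDash\gamma\iff v_{\bar m^r}(\sigma\gamma)=1.$$
This follows by induction on $\gamma$. Letters, $\neg$, $\wedge$ and $\mathsf K_i$ are immediate. For any other main connective, each argument $\delta$ is an explanandum. By (2) and the induction hypothesis, its profile in $\mathcal M$ is $\pi_{\bar m^r}(\sigma\delta)$. Both sides are therefore read from the same entry of the same table.

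So $\mathcal M\vDash\Delta$. Model-soundness gives $\mathcal M\vDash\chi$, and hence $v(\sigma\chi)=1$. ∎

It remains to find cuts that a given stock of connectives cannot distinguish.

**Lemma 3.4.** *Every finite set $\mathcal O$ of stable connectives satisfies the hypothesis of Lemma 3.3.*

*Proof.* For each $r$, the profile $\pi_{\bar m}(p_r)$ depends only on $m_r$. Every other formula has one of four fixed profiles: the all-zero profile, the true profile with all degrees $2$, and the two profiles of links. Which of the four it has is determined by the formula and its truth value.

A *pattern* is a connective in $\mathcal O$ with each argument place filled by one of $p_1,\dots,p_n$ or by one of the four fixed profiles. There are finitely many patterns. Each is true or false at $\bar m$, according to its table.

Colour each $n$-element set of integers at least $2$ by recording, for each of the $n!$ ways of permuting its increasing enumeration, the truth values of all patterns. By Ramsey's theorem [11], there is an infinite set $A$ all of whose $n$-element subsets have the same colour. For injective tuples from $A$, the truth value of a pattern then depends only on the order type of the tuple.

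We claim that it does not depend on the order type either. Otherwise some pattern distinguishes two order types that differ by exchanging two entries adjacent in size. Name these entries $m_r,m_{r'}$ so that the pattern is true when $m_r<m_{r'}$ and false when $m_{r'}<m_r$. Given $h$, choose the other entries in $A$ so as to leave $2h$ members
$$x_1<y_1<x_2<y_2<\dots<x_h<y_h$$
of $A$ in the interval where these two entries belong. With $m_r=x_s$ and $m_{r'}=y_t$, the pattern is true iff $s\leqslant t$. Separating the places filled by $p_r$ from the others gives a ladder of height $h$. Since $h$ is arbitrary, this contradicts stability.

By induction on formulas, all injective tuples from $A$ now give the same truth values to formulas built from $\mathcal O$. For each $r$, choose such a tuple with
$$m_{r+1}<\dots<m_n<m_1<\dots<m_r,$$
read as $m_1<\dots<m_n$ when $r=n$. It is an $r$-cut. ∎

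**Theorem 3.5 (Width lower bound).** *Let $\Lambda$ be arbitrary, and consider any expansion of $\mathbf{CELU}$ by stable connectives. For $n\geqslant2$, the valid formula $\mathtt{TR}_n$ has no finite derivation by model-sound rules of width below $n$. Consequently, no calculus of finitary model-sound rules of bounded width derives all valid $\mathbf{CELU}$-formulas.*

*Proof.* A finite derivation contains finitely many connectives, all of them stable. Apply Lemmas 3.4 and 3.3. A derivation by finitary rules is finite by König's lemma. ∎

The bound is exact, since $\mathtt{TR}_n$ is itself a model-sound axiom of width $n$. Finiteness is needed, since $\mathsf{SCU}$ derives every valid formula [14]. The next theorem says what its derivations must contain.

**Theorem 3.6 (Level lower bound).** *Let $\Lambda$ be arbitrary and $n\geqslant2$. In $\mathbf{CELU}$, every derivation of $\mathtt{TR}_n$ by model-sound rules of width below $n$ contains a modality of level $\ell$ for each finite $\ell\geqslant3$. In $\mathbf{CELU}^\kappa$, every such derivation of $\mathtt{TR}_n^\kappa$ contains a modality of each level $\ell$ with $3\leqslant\ell\leqslant\kappa$.*

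*Proof.* Fix $\ell$, and let $\mathcal O$ consist of all connectives except the $\mathsf U_i^\ell$. Define $\bar m^r$ by $m_s^r=\ell$ for $2\leqslant s\leqslant r$, and $m_s^r=\ell-1$ otherwise. This is an $r$-cut.

The functions $d^{\bar m^r}$ differ only at $p_2,\dots,p_n$. At each of these letters, all agents have value $\ell-1$ or all have value $\ell$. No connective in $\mathcal O$ distinguishes these two profiles. By induction, the valuations agree on formulas built from $\mathcal O$, so Lemma 3.3 applies.

For $\mathbf{CELU}^\kappa$, give the links the value $\kappa$ in place of $\omega$. All values used then lie in $\{2,\dots,\kappa\}$, and the proof of Lemma 3.3 is unchanged. ∎

In particular, every $\mathsf{SCU}_\kappa$-proof of $\mathtt{TR}_3^\kappa$ has at least $\kappa-2$ symbols, although the formula has length $O(\log\kappa)$ when levels are written in binary.

## 4 Axiomatization

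We now give two calculi, showing that Theorem 3.5 needs both stability and model-soundness. Below, $n$ ranges over finite levels and $\tau$ over all levels. Both calculi contain the *base calculus* $\mathsf B$, whose principles all come from [14]. It consists of $\mathsf{S5}$ for each $\mathsf K_i$, with modus ponens and necessitation, the leaves $(\mathtt{NE})$, and the following schemas:
$$\begin{array}{ll}
(\mathtt{DISTU})&\mathsf U_i^n(\varphi\to\psi)\to(\mathsf U_i^n\varphi\to\mathsf U_i^n\psi)\\
(\mathtt{DEG})&\mathsf U_i^\tau\varphi\to\mathsf U_i^n\varphi\qquad(n<\tau)\\
(\mathtt{UYK})&\mathsf U_i^1\varphi\to\mathsf K_i\varphi\\
(\mathtt 4^*)&\mathsf U_i^\tau\varphi\to\mathsf K_i\mathsf U_i^\tau\varphi\\
(\mathtt{KYU})&\mathsf U_i^1\mathsf K_i\varphi\to\mathsf U_i^2\mathsf K_i\varphi.
\end{array}$$

An *item* is a pair $x=(i,\varphi)$ of an agent and a formula. We write $\mathsf U^\tau x$ for $\mathsf U_i^\tau\varphi$, and $\deg(w,x)$ for $\deg_i(w,\varphi)$. The expansion $\mathbf{CELU}^{\preceq}$ adds a binary connective $(i,\varphi)\preceq(j,\psi)$, with the agents as parameters. The formula $x\preceq y$ holds at $w$ iff $\deg(w,x)\leqslant\deg(w,y)$. This connective is not stable.

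**Definition 4.1 (Order calculus).** The calculus $\mathsf H_{\preceq}$ over $\mathbf{CELU}^{\preceq}$ adds to $\mathsf B$:
$$\begin{array}{ll}
(\mathtt{O1})&x\preceq y\ \vee\ y\preceq x\\
(\mathtt{O2})&(x\preceq y\wedge y\preceq z)\to x\preceq z\\
(\mathtt{O3})&(x\preceq y\wedge\mathsf U^\tau x)\to\mathsf U^\tau y\\
(\mathtt{O4})&\bigl(\neg\mathsf U^1x\vee\mathsf U^\omega y\vee(\neg\mathsf U^{n+1}x\wedge\mathsf U^ny)\bigr)\to x\preceq y\\
(\mathtt{O5})&(i,\varphi\to\psi)\preceq(i,\psi)\ \vee\ (i,\varphi)\preceq(i,\psi)\\
(\mathtt{O6})&(i\succ j)\varphi\leftrightarrow\bigl(\mathsf K_j\varphi\wedge\neg((i,\varphi)\preceq(j,\varphi))\bigr)\\
(\mathtt{O7})&x\preceq y\to\mathsf K_i(x\preceq y)\qquad\text{if both items have agent }i.
\end{array}$$

By (D0)–(D3), all axioms and rules of $\mathsf H_{\preceq}$ are model-sound.

The second calculus compares two items by copying their degrees onto a common formula. Put
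$$\varphi\equiv_i\psi\ :=\ \mathsf U_i^\omega(\varphi\to\psi)\wedge\mathsf U_i^\omega(\psi\to\varphi).$$
By (D1), this entails $\deg_i\varphi=\deg_i\psi$. Given $x=(i,\varphi)$ and $y=(j,\psi)$, let $k$ be $b$ if $i=a$, and $a$ otherwise. Thus $k\neq i$. Define the *gauge* $G$ and its *reading* $L$ by
$$\begin{aligned}
G(x,y;\alpha,\beta):={}&(\mathsf K_i\varphi\wedge\mathsf K_j\psi)\to\bigl((\varphi\equiv_i\alpha)\wedge(\alpha\equiv_k\beta)\wedge(\beta\equiv_j\psi)\\
&\qquad\qquad\qquad\qquad\wedge\mathsf K_k\alpha\wedge\neg(j\succ k)\beta\wedge\neg(k\succ j)\beta\bigr),\\
L(x,y;\alpha):={}&\neg\mathsf U_i^1\varphi\vee\bigl(\mathsf K_j\psi\wedge\neg(i\succ k)\alpha\bigr).
\end{aligned}$$

**Lemma 4.2.** *If $G(x,y;\alpha,\beta)$ holds at $w$, then $L(x,y;\alpha)$ holds at $w$ iff $\deg(w,x)\leqslant\deg(w,y)$.*

*Proof.* If $\deg(w,x)=0$, both sides are true. If $\deg(w,x)\geqslant1$ and $\mathsf K_j\psi$ fails, both are false. In the remaining case, the consequent of $G$ holds. From $\mathsf K_k\alpha$ and $\alpha\equiv_k\beta$ we get $\mathsf K_k\beta$, and from $\mathsf K_j\psi$ and $\beta\equiv_j\psi$ we get $\mathsf K_j\beta$. The two negated comparisons therefore give $\deg_k\beta=\deg_j\beta$. Hence
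$$\deg_i\alpha=\deg_i\varphi,\qquad \deg_k\alpha=\deg_k\beta=\deg_j\beta=\deg_j\psi.$$
As $\mathsf K_k\alpha$ holds, $(i\succ k)\alpha$ holds iff $\deg_i\varphi>\deg_j\psi$. ∎

**Definition 4.3 (Naming calculus).** The calculus $\mathsf H_{\mathrm{name}}$ over $\mathbf{CELU}$ adds the following to $\mathsf B$.

1. The *gauged forms* of $(\mathtt{O1})$–$(\mathtt{O6})$. For each displayed occurrence of $x\preceq y$, take new schematic letters $\alpha,\beta$, replace the occurrence by $L(x,y;\alpha)$, and add $G(x,y;\alpha,\beta)$ as an antecedent of the whole schema.
2. The gauged form of $(\mathtt{O7})$, for items $x,y$ with agent $i$:
$$\bigl(G(x,y;\alpha,\beta)\wedge L(x,y;\alpha)\bigr)\to\mathsf K_i\bigl(G(x,y;\alpha',\beta')\to L(x,y;\alpha')\bigr).$$
3. For $x=(i,\varphi)$ and $y=(j,\psi)$, the rule
$$(\mathtt{NAME})\qquad\frac{G(x,y;\alpha,\neg\neg\alpha)\to\chi}{\chi},$$
where $\alpha$ abbreviates $\neg(\neg\theta\wedge\theta)$ and $\theta$ abbreviates $\chi\wedge(\varphi\wedge\psi)$.

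The rule has three schematic letters $\varphi,\psi,\chi$, and arbitrary formulas may be substituted for them. It exploits the sensitivity of understanding to syntax. The tautology $\alpha$ is too long to occur in $\chi$, so its degrees can be changed without affecting $\chi$.

Let $\Lambda_\wedge$ be the set of all formulas $(\gamma\wedge\delta)\to\gamma$ and $(\gamma\wedge\delta)\to\delta$. This is the running example of $\Lambda$ in [14].

**Theorem 4.4 (Soundness for $\mathsf H_{\mathrm{name}}$).** *If $\Lambda\subseteq\Lambda_\wedge$, then $(\mathtt{NAME})$ is admissible, and every theorem of $\mathsf H_{\mathrm{name}}$ is valid.*

*Proof.* The gauged axioms are valid by Lemma 4.2, since $(\mathtt{O1})$–$(\mathtt{O7})$ state true facts about degrees. It remains to prove admissibility.

Suppose $\mathcal M,w\nvDash\chi$, and write $\beta=\neg\neg\alpha$. If $\mathsf K_i\varphi\wedge\mathsf K_j\psi$ fails at $w$, then the premise already fails there. Assume that it holds. Let $S$ be the set of subformulas of $\theta$. For every agent $g$ and world $v$, put
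$$d_g(v,\gamma):=\begin{cases}\deg_g(v,\gamma)&\text{if }\gamma\in S,\\1&\text{if }\gamma\in\Lambda\setminus S,\\0&\text{otherwise,}\end{cases}$$
with the following exceptions.

- On $R_i(w)$, agent $i$ gives $\alpha$ the value $\deg_i(w,\varphi)$, and gives $\varphi\to\alpha$ and $\alpha\to\varphi$ the value $\omega$.
- On $R_k(w)$, agent $k$ gives $\alpha$ and $\beta$ the value $\deg_j(w,\psi)$, and gives $\alpha\to\beta$ and $\beta\to\alpha$ the value $\omega$.
- On $R_j(w)$, agent $j$ gives $\beta$ the value $\deg_j(w,\psi)$, and gives $\beta\to\psi$ and $\psi\to\beta$ the value $\omega$.

The exceptional formulas are too long to lie in $S$. Neither $\alpha$ nor $\beta$ is an implication, since $\theta$ is not a negation and $\neg\alpha$ is not a conjunction. As $k\neq i$, the three clauses do not conflict. Conditions (D0), (D2) and (D3) are immediate.

For (D1), consider an implication $\gamma\to\delta$ with positive value. If it lies in $S$, so do $\gamma$ and $\delta$, and (D1) is inherited from $\mathcal M$. If its value is exceptional, then $\gamma$ and $\delta$ have equal values.

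Otherwise the implication lies in $\Lambda$ and has value $1$, so $\gamma$ is a conjunction with conjunct $\delta$. All members of $\Lambda$ and all exceptional formulas are negations. Thus if $\gamma$ has positive value, then $\gamma\in S$, and so $\delta\in S$. By (D1) and (D2) in $\mathcal M$, the value of $\delta$ is positive.

Lemma 2.4 now gives a model $\mathcal M'$ on the same Kripke model. By induction, formulas in $S$ have the same truth values and degrees in $\mathcal M$ and $\mathcal M'$. In particular, $\chi$ is still false at $w$, and $\mathsf K_i\varphi\wedge\mathsf K_j\psi$ is still true. Since $\alpha$ and $\beta$ are tautologies, each exceptional formula is true throughout the class on which it was given its value. These values are therefore its degrees in $\mathcal M'$. So the gauge holds at $w$, and the premise of the rule fails. ∎

## 5 Completeness

One construction serves both calculi. Let $\mathsf H$ be either of them. A set is *consistent* if $\mathsf H$ refutes no finite conjunction of its members. We use two standard facts about extensions of $\mathsf{S5}$ [2]. Every consistent set extends to a maximal one. If a maximal consistent set contains $\widehat{\mathsf K}_i\psi$, then some maximal consistent set with the same $\mathsf K_i$-formulas contains $\psi$.

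Fix a consistent formula $\varphi_0$. Let $C$ be the least set that contains $\varphi_0$, is closed under subformulas, and contains $\mathsf K_j\psi$ whenever it contains $(i\succ j)\psi$. Let $J$ be the set of agents in $\varphi_0$, and put $X:=J\times C$. These sets are finite. Write $\mathrm{md}(\psi)$ for the nesting depth of non-Boolean connectives in $\psi$, and put $\mu:=\mathrm{md}(\varphi_0)$.

**Definition 5.1.** Take a finite rooted tree with edges labelled by agents in $J$, in which no edge has the same label as the edge directly above it. Let $R_i$ be the equivalence relation generated by the $i$-edges. A *network* assigns a maximal consistent set $\Gamma_w$ to each node $w$ so that:

- **(N1)** the set at the root contains $\varphi_0$;
- **(N2)** the sets at the ends of an $i$-edge contain the same $\mathsf K_i$-formulas;
- **(N3)** if $w$ has depth below $\mu$ and $\mathsf K_i\psi\in C\setminus\Gamma_w$, then $\psi\notin\Gamma_v$ for some $v\in R_i(w)$.

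An *ordering* of the network is a family of relations $\leqslant_w$ on $X$ such that:

- **(N4)** every instance of $(\mathtt{O1})$–$(\mathtt{O6})$ with items in $X$ is true when each displayed $x\preceq y$ is read as $x\leqslant_wy$, and the displayed $\mathsf K$-, $\mathsf U$- and $\succ$-formulas are evaluated by membership in $\Gamma_w$;
- **(N5)** the relations at the ends of an $i$-edge agree on $\{i\}\times C$;
- **(N6)** a formula $x\preceq y$ in $C$ belongs to $\Gamma_w$ iff $x\leqslant_wy$.

**Lemma 5.2.** *A network exists.*

*Proof.* Start with a maximal consistent set containing $\varphi_0$. Consider a node $w$ of depth below $\mu$ and a formula $\mathsf K_i\psi\in C\setminus\Gamma_w$. If $w$ was not entered by an $i$-edge, give it an $i$-child with the same $\mathsf K_i$-formulas and containing $\neg\psi$. If $w$ was entered by an $i$-edge, its parent already has such a child, which lies in $R_i(w)$. The process ends at depth $\mu$. ∎

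**Lemma 5.3 (Model Existence).** *If some network has an ordering, then $\varphi_0$ is satisfiable.*

*Proof.* Choose $\kappa\geqslant2$ at least as large as every finite level in $\varphi_0$. For any item $x$, let $e_w(x)$ be the greatest $n\leqslant\kappa$ with $\mathsf U^nx\in\Gamma_w$, or $0$ if there is none. Call $x\in X$ *low* at $w$ if $e_w(x)<\kappa$, *ideal* if $\mathsf U^\omega x\in\Gamma_w$, and *high* otherwise. By $(\mathtt{DEG})$, these cases are exclusive. By $(\mathtt4^*)$, (N2) and factivity of knowledge, the ends of an $i$-edge contain the same $\mathsf U_i^\tau$-formulas.

By $(\mathtt{O1})$ and $(\mathtt{O2})$, each $\leqslant_w$ is a total preorder. Working down from the root, assign rationals $f_w(x)$ to the high items at $w$ so that $f_w(x)\leqslant f_w(y)$ iff $x\leqslant_wy$. At an $i$-child, first copy the parent's values on the high items with agent $i$, which is correct by (N5). Then extend to the other high items, using that $\mathbb Q$ is dense and has no endpoints.

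Only finitely many rationals are used in the whole tree. Replace them by integers at least $\kappa$, using one strictly increasing map. Define
$$d_w(x):=\begin{cases}\omega&\text{if }x\in X\text{ is ideal at }w,\\ f_w(x)&\text{if }x\in X\text{ is high at }w,\\ e_w(x)&\text{otherwise.}\end{cases}$$
Note that $\min\{d_w(x),\kappa\}=e_w(x)$ for every item.

**Claim 1.** For $x,y\in X$, we have $x\leqslant_wy$ iff $d_w(x)\leqslant d_w(y)$.

*Proof of Claim 1.* If both items are high, this holds by construction. Suppose they are not both high. If $d_w(x)\leqslant d_w(y)$, then $y$ is ideal or $x$ is low, and $(\mathtt{O4})$ gives $x\leqslant_wy$. If $d_w(x)>d_w(y)$, then $x$ is ideal or $y$ is low. Taking $\tau=\omega$ or $\tau=d_w(y)+1$, respectively, we have $\mathsf U^\tau x\in\Gamma_w$ and $\mathsf U^\tau y\notin\Gamma_w$. Then $(\mathtt{O3})$ excludes $x\leqslant_wy$.

**Claim 2.** The values $d_i(w,\varphi):=d_w(i,\varphi)$ form a degree assignment.

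*Proof of Claim 2.* Condition (D0) holds by construction. Conditions (D2) and (D3) follow from $(\mathtt{NE})$ and $(\mathtt{KYU})$, since $\kappa\geqslant2$. For (D1), suppose first that $(i,\varphi\to\psi)\in X$. Then $(i,\varphi),(i,\psi)\in X$, and we apply $(\mathtt{O5})$ and Claim 1. Otherwise $d_w(i,\varphi\to\psi)\leqslant\kappa$, and $(\mathtt{DEG})$ and $(\mathtt{DISTU})$ give
$$\min\{d_w(i,\varphi\to\psi),d_w(i,\varphi)\}=\min\{e_w(i,\varphi\to\psi),e_w(i,\varphi)\}\leqslant e_w(i,\psi)\leqslant d_w(i,\psi).$$

Make a letter true at $w$ iff it lies in $\Gamma_w$, and let $\mathcal M$ be the model given by Lemma 2.4.

**Claim 3.** If $\gamma\in C$ and $\mathrm{depth}(w)+\mathrm{md}(\gamma)\leqslant\mu$, then $\mathcal M,w\vDash\gamma$ iff $\gamma\in\Gamma_w$.

*Proof of Claim 3.* Use induction on $\gamma$. Letters and Boolean connectives are immediate. In the other cases, let $\psi$ be an argument of the main connective. For every $i$, the nodes of $R_i(w)$ have depth at most $\mathrm{depth}(w)+1$, so the induction hypothesis applies to $\psi$ at all of them. With (N2), (N3) and factivity, this proves the claim at $w$ for any formula $\mathsf K_i\psi\in C$.

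Moreover, if $d_w(i,\psi)\geqslant1$, then $(\mathtt{UYK})$ gives $\mathsf K_i\psi\in\Gamma_w$. Hence $\psi$ belongs to $\Gamma_v$, and is true at $v$, for all $v\in R_i(w)$. By Lemma 2.4, $\deg_i(w,\psi)=d_w(i,\psi)$ in every case. The case of $\mathsf U_i^\tau\psi$ now follows from the definition of $d$. The case of $(i\succ j)\psi$ follows from $(\mathtt{O6})$, Claim 1 and the case of $\mathsf K_j\psi$. The case of $x\preceq y$ follows from (N6) and Claim 1.

By Claim 3 and (N1), $\varphi_0$ is true at the root. ∎

**Theorem 5.4 (Completeness for $\mathsf H_{\preceq}$).** *For every $\Lambda$, the theorems of $\mathsf H_{\preceq}$ are exactly the valid formulas of $\mathbf{CELU}^{\preceq}$.*

*Proof.* Soundness was noted after Definition 4.1. Given a consistent $\varphi_0$, take a network and put $x\leqslant_wy$ iff $(x\preceq y)\in\Gamma_w$. Conditions (N4) and (N6) are immediate. Condition (N5) follows from $(\mathtt{O7})$, (N2) and factivity. Apply Lemma 5.3. ∎

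**Theorem 5.5 (Completeness for $\mathsf H_{\mathrm{name}}$).** *If $\Lambda\subseteq\Lambda_\wedge$, the theorems of $\mathsf H_{\mathrm{name}}$ are exactly the valid formulas of $\mathbf{CELU}$.*

*Proof.* Soundness is Theorem 4.4. Given a consistent $\varphi_0$, take a network. We first modify it so that every node contains a gauge for every pair of items in $X$.

Label each node $w$ with the conjunction of the formulas in $C\cap\Gamma_w$ and the negations of those in $C\setminus\Gamma_w$. The *description* of a rooted labelled tree is the conjunction of the root's label with the formulas $\widehat{\mathsf K}_iD$, one for each $i$-child, where $D$ describes that child's subtree. Let $D_u$ be the description of the whole tree with $u$ regarded as the root. At the original root, the description belongs to the assigned set, by (N2). So it is consistent.

For any labelling, if one $D_u$ is consistent, then all are. Indeed, let $u,v$ be joined by an $i$-edge. Deleting that edge leaves two trees, with descriptions $A$ at $u$ and $B$ at $v$. Up to propositional equivalence, $D_u$ is $A\wedge\widehat{\mathsf K}_iB$ and $D_v$ is $B\wedge\widehat{\mathsf K}_iA$. If $\vdash A\to\mathsf K_i\neg B$, then normal modal reasoning gives $\vdash\widehat{\mathsf K}_iA\to\widehat{\mathsf K}_i\mathsf K_i\neg B$, and $\mathsf{S5}$ gives $\vdash\widehat{\mathsf K}_iA\to\neg B$. Thus inconsistency passes along edges, in either direction.

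Now fix a node $u$ and items $x,y\in X$. Let $G$ be the gauge in the instance of $(\mathtt{NAME})$ with conclusion $\neg D_u$. Since $\neg D_u$ is not a theorem, neither is $G\to\neg D_u$. So we may conjoin $G$ to the label of $u$, and all descriptions remain consistent. Do this in turn for each of the finitely many triples $(u,x,y)$.

Extend the final description at the original root to a maximal consistent set. Going down the tree, choose at each $i$-child a maximal consistent set that contains the description of its subtree and has the same $\mathsf K_i$-formulas as its parent's set. Each new set $\Gamma_w$ contains the final label of $w$, so it agrees with the old set on $C$. We again have a network.

Put $x\leqslant_wy$ iff the reading of the gauge chosen for $(w,x,y)$ belongs to $\Gamma_w$. The gauged forms of $(\mathtt{O1})$–$(\mathtt{O6})$ give (N4). The gauged form of $(\mathtt{O7})$, applied to the gauges at the two ends of an edge, gives (N5) by (N2) and factivity. Condition (N6) is vacuous. Lemma 5.3 shows that $\varphi_0$ is satisfiable. ∎

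All other rules of $\mathsf H_{\mathrm{name}}$ are model-sound. Theorem 3.5 therefore shows that $(\mathtt{NAME})$ cannot be replaced by any family of finitary model-sound rules of bounded width.

## 6 Conclusion

Ideal understanding carries degrees from one formula to another, while Wei's comparative observes them one formula at a time. With two agents, this already rules out an axiomatization by finitely many finitary model-sound schemas, and no family of stable connectives repairs it. Finitely many schemas do suffice once degrees of different formulas can be ordered. For $\Lambda\subseteq\Lambda_\wedge$, they also suffice in the original language, if one rule is only required to preserve validity.

Two questions remain. We have shown that a finite model-sound axiomatization needs some unstable connective, but we have not characterized the unstable connectives that suffice. We also do not know for which sets $\Lambda$, beyond the subsets of $\Lambda_\wedge$, the original language has a finite axiomatization by admissible rules.
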